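# GRADIENT DESCENT FROM A DESIGNED INITIALIZATION FITS SPARSE TARGETS WITH UNFOLDED ISTA AND ADMM UP TO A NEARLY OPTIMAL SAMPLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing optimization guarantees for unfolded ISTA and ADMM networks require a smooth activation and a nonsingular tangent kernel. With $L$ layers, targets in $\mathbb R^m$ and observations in $\mathbb R^n$, the latter condition allows at most $L(m+n)$ training samples. We pass this limit for $k$-sparse targets, using exact soft-thresholding. We assume that $L\ge10$, that the observations are separated in angle, and that the nonzero target magnitudes lie between twice the shrinkage threshold and a constant multiple of it. For evenly spread supports, $k\le m^{1-\alpha}$ with fixed $\alpha>0$, and $L$ at most polynomial in $m$, gradient descent on all the weights reaches zero loss with up to order $Lm^2/(k\log m)$ samples. It starts from a designed random initialization, which is independent of the data and matched to the step size, and its loss decays as $4^{-t}$. Conversely, for continuously distributed noisy data, no method can drive the loss to zero with more than $2Lm^2/k$ samples.

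***Index Terms*—** Algorithm unfolding, optimization guarantee, soft-thresholding, sparsity, memorization

## 1. INTRODUCTION

Algorithm unfolding turns an iterative solver for an inverse problem into a trainable network with one layer per iteration [1–3]. Two standard examples come from the iterative soft-thresholding algorithm (ISTA) and the alternating direction method of multipliers (ADMM). A basic question is how many samples gradient descent can fit with such a network.

Pu, Eldar and Rodrigues [4] studied this question through the PL\* condition of [5]. Their theorem states that, with a twice differentiable activation in place of soft-thresholding, the loss decays linearly when the number of samples satisfies $P\le(c/c_H)^2$. Here $c_H$ bounds the Hessian of the network. Shah et al. [6] developed this approach for smoothed soft-thresholding and Gaussian initialization, and obtained a threshold that grows with the width $m$. The approach needs the $mP\times mP$ tangent kernel to be nonsingular. There are only $Lm(m+n)$ weights, so it cannot apply when $P>L(m+n)$. The guarantees for general deep networks in [7, 8] likewise need at least one weight per scalar label.

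In this paper, we show that only the *nonzero* target entries need to be counted, up to logarithmic factors. Soft-thresholding vanishes on an interval, so a zero entry imposes an inequality on the weights. We construct an initialization from which gradient descent satisfies all these inequalities after one epoch and preserves them afterwards. In the regime stated in the abstract, the resulting threshold exceeds $L(m+n)$ by a factor of order $m/(k\log m)$, and it is optimal up to a factor $O(\log m)$. Our theorem does not cover Gaussian initialization or activations such as tanh, so it does not contain the results of [4, 6] as special cases.

Several earlier ideas enter our work. That sparse targets increase storage capacity is known for single-layer associative memories [9–11]. Vershynin [12] memorized binary labels in deep networks using sparse, nearly orthogonal features and by spreading the work over the layers. Rajput et al. [13] encoded separated inputs by random hyperplanes followed by parities. In [12, 13] the weights are computed directly from the data, whereas we train them by gradient descent on real-valued vector targets. Memorization by one large gradient step appears in [14], linearization by scaling in [15], and initializations that emulate a circuit in [16].

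Section 2 describes the networks and the data. Section 3 states the guarantees, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We wish to recover a sparse $x\in\mathbb R^m$ from

$$y=Ax+e\in\mathbb R^n,\qquad n<m. \tag{1}$$

Following [4], the unfolded ADMM network has layers

$$
\begin{aligned}
x^l&=W_1^ly+W_2^l(z^{l-1}+u^{l-1}),\\
z^l&=\sigma(x^l-u^{l-1}),\\
u^l&=u^{l-1}-\gamma(x^l-z^l),
\end{aligned}\qquad l=1,\dots,L. \tag{2}
$$

We set $z^0=u^0=0$, fix $\gamma\in[0,1]$, and take the thresholded variable $z^L$ as the output. For $\gamma=0$, (2) is the unfolded ISTA network $z^l=\sigma(W_1^ly+W_2^lz^{l-1})$.

The activation of main interest is $\mathcal S_\lambda(v)=\operatorname{sign}(v)\max(|v|-\lambda,0)$ with fixed $\lambda>0$. More generally, $\sigma$ may be any odd function that agrees with $\mathcal S_\lambda$ for $|v|\le\lambda/2$ and for $|v|\ge3\lambda/2$. This class includes infinitely differentiable functions.

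Let $\mathbf w$ collect the $Lm(m+n)$ entries of all $W_1^l$ and $W_2^l$. Given samples $(x_p,y_p)$, $p\in[P]$, we run

$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t),\qquad \mathcal L(\mathbf w)=\frac12\sum_{p=1}^P\|z^L(y_p)-x_p\|^2. \tag{3}$$

We make two assumptions on the data.

- **(A1)** Each $x_p$ has at most $k$ nonzero entries. Their magnitudes lie in $[2\lambda,\kappa\lambda]$, where $\kappa\ge2$ is an integer.
- **(A2)** We have $1/Y\le\|y_p\|/\lambda\le Y$ for all $p$. For $p\ne p'$, the sine of the angle between $y_p$ and $y_{p'}$ is at least $\Delta\in(0,1]$.

Write $S_p$ for the support of $x_p$, and put

$$\Omega=\{(p,i):i\in S_p\},\qquad N=\max_{i\in[m]}\#\{p:i\in S_p\}.$$

For evenly spread supports, $N$ is about $kP/m$.

## 3. OPTIMIZATION GUARANTEES

The guarantee rests on two steps: 1) we build a random linear model whose kernel is close to the identity on the columns indexed by $\Omega$, and 2) we build an initialization near which the last preactivation of (2) follows this model. The full tangent kernel may be singular.

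### 3.1. Convergence guarantee

For a failure probability $\delta\in(0,1)$, define

$$r=\Big\lceil\log\frac{4mLP}{\delta}\Big\rceil,\qquad \nu=\Big\lceil\frac{r}{\log(m/(kr))}\Big\rceil,\qquad Z=\frac{mLP\kappa Y}{\delta}.$$

**Theorem 1:** There are an absolute constant $C$ and a constant $c>0$ depending only on $\kappa$ with the following property. Suppose that

$$L\ge10,\qquad kr\le cm,\qquad r^4\le c\Delta m,\qquad 0<\lambda^2\eta\le Z^{-C}. \tag{4}$$

Then there is a distribution of $\mathbf w_0$, depending only on $m,n,L,P,k,\kappa,\Delta,Y,\delta,\lambda,\gamma,\eta$, such that for every data set satisfying (A1), (A2) and

$$N\le\frac{c\,Lm}{r\nu}, \tag{5}$$

the following statements hold with probability at least $1-\delta$.

- **Existence of a solution:** The iterates (3) converge to a point $\mathbf w^*$ with $z^L(y_p)=x_p$ for all $p$, and $\|\mathbf w^*-\mathbf w_0\|\le8\kappa mP\lambda\sqrt\eta$.
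- **Convergence:** The loss is differentiable at every iterate, and
$$\mathcal L(\mathbf w_t)\le4^{-t}\mathcal L(\mathbf w_0). \tag{6}$$
- **Size of the initialization:** We have $\mathcal L(\mathbf w_0)\le2\kappa^2\lambda^2mP$ and $\|\mathbf w_0\|_\infty\le1/(\lambda^2\eta)$.

We draw two conclusions. First, suppose that $L$, $P$ and $1/\delta$ are at most polynomial in $m$, and that $k\le m^{1-\alpha}$ for a fixed $\alpha>0$. Then $r=O(\log m)$ and $\nu=O(1)$. For evenly spread supports, (5) becomes $P\lesssim Lm^2/(k\log m)$. No relation between $x_p$ and $y_p$ is assumed, so $A$ need not satisfy a recovery condition.

Second, the rate (6) is independent of the dimensions, the depth and the sample size. The step size can be inverse polynomial in $Z$, and the weights are then polynomially bounded, including in $L$.

### 3.2. Optimality and comparison of the two networks

A dimension count gives a converse for every training method.

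**Theorem 2:** Let $\sigma=\mathcal S_\lambda$, and fix supports with $|\Omega|>Lm(m+n)$. If the observations and the nonzero target entries have a joint density, then $\inf_{\mathbf w}\mathcal L(\mathbf w)>0$ almost surely.

For the noisy model (1), the two theorems nearly match.

**Corollary 3:** Fix $\kappa$, $\alpha\in(0,1)$ and $\alpha'>0$. Let $\sigma=\mathcal S_\lambda$, $k\le m^{1-\alpha}$, $10\le L\le m^{\alpha'}$ and $n\ge\log^2m$. Draw independent samples from (1) as follows. The support is a uniform $k$-subset. Given the support, the nonzero entries have a joint density and satisfy (A1). The noise $e\sim\mathcal N(0,\sigma_e^2I)$, with $\sigma_e>0$, is independent of $x$, and $\|Ax\|^2\le mn\sigma_e^2$ almost surely. Then there is $c'=c'(\kappa,\alpha,\alpha')>0$ such that, for all large $m$:

- If $P\le c'Lm^2/(k\log m)$, then (6) holds with probability at least $1-1/m$, for a step size and an initialization as in Theorem 1.
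- If $P>2Lm^2/k$, then $\inf_{\mathbf w}\mathcal L(\mathbf w)>0$ almost surely.

The sufficient threshold in [4] is smaller for ADMM than for ISTA. The bounds in Corollary 3 do not depend on $\gamma$. In this setting, the best achievable thresholds of the two networks therefore differ by at most a factor $O(\log m)$. A larger gap remains possible for particular initializations.

## 4. PROOFS

Dividing the data by $\lambda$ and replacing $\eta$ by $\lambda^2\eta$, we may assume that $\lambda=1$.

The initialization begins by drawing $g_0\sim\mathcal N(0,I_n)$. The network is odd in $y$, so replacing $(x_p,y_p)$ by $(-x_p,-y_p)$ changes neither $\mathcal L$ nor our assumptions. In the analysis we may thus assume that $\langle g_0,y_p\rangle>0$ for all $p$. All other random choices are independent of $g_0$.

Set

$$\varepsilon=\frac1{16\kappa},\quad m_0=\Big\lfloor\frac m7\Big\rfloor,\quad M=\Big\lfloor\frac{L-7}3\Big\rfloor,\quad s=64\kappa r,$$

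$$h=\Big\lfloor\log_2\frac{Mm_0}s\Big\rfloor,\quad R=\Big\lceil\frac{15r^2}\Delta\Big\rceil,\quad d=128\kappa\nu,\quad q=17d.$$

For small enough $c$, (4) gives $m_0\ge m/8$, $\nu\le r$, $d\le m_0$, $q\le m$, $1\le h\le2r$ and $shR\le m_0$. Since $M\ge L/12$, we also have

$$\frac{Lm}{192}\le s2^h\le Mm_0. \tag{7}$$

### 4.1. A linear model

*Hashing the observations.* A hash bit is a product of $R$ signs $\operatorname{sign}\langle g,y\rangle$, each with its own independent $g\sim\mathcal N(0,I_n)$. Group $sh$ independent bits into maps $\pi_1,\dots,\pi_s$ with values in $\{\pm1\}^h$. Define the unit vector $\phi(y)\in\mathbb R^{s2^h}$ by

$$\phi_{b,\beta}(y)=s^{-1/2}\,\mathbb 1[\pi_b(y)=\beta],\qquad b\in[s],\ \beta\in\{\pm1\}^h,$$

and let $H_{pp'}=\langle\phi(y_p),\phi(y_{p'})\rangle$.

*Hashing the coordinates.* In the spirit of the sketch in [17], draw $d$ independent uniform partitions of $[m]$. Each has $\lfloor m_0/d\rfloor$ cells whose sizes differ by at most one, so every cell has at most $q$ elements. Let $B_0\in\mathbb R^{m\times m_0}$ have as columns the indicators of all the cells divided by $\sqrt d$, padded with zero columns. Put

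$$Q=B_0B_0^\top,\qquad B=(I-\mathbf 1\mathbf 1^\top/m)B_0.$$

The matrix $Q$ is nonnegative, has unit diagonal, and has row sums at most $q$. Hence

$$|(BB^\top)_{ij}-Q_{ij}|\le2q/m. \tag{8}$$

The linear model maps $\mu\in\mathbb R$ and $U\in\mathbb R^{m_0\times s2^h}$ to the vector in $\mathbb R^{mP}$ with entries

$$F(\mu,U)_{p,i}=\sqrt{2/(mP)}\,\mu+(BU\phi(y_p))_i.$$

Its kernel $G=FF^\top$ has entries $G_{(p,i),(p',j)}=2/(mP)+(BB^\top)_{ij}H_{pp'}$. Since $B^\top\mathbf 1=0$ and $\|B\|_F^2\le m$,

$$G\mathbf 1=2\cdot\mathbf 1,\qquad\|F\|^2\le\operatorname{tr}G\le mP+2. \tag{9}$$

**Lemma 4:** With probability at least $1-\delta/2$,

$$\sum_{(p',j)\in\Omega}\big|(G-I)_{(p,i),(p',j)}\big|\le\varepsilon\quad\text{for every }(p,i)\in[P]\times[m]. \tag{10}$$

*Proof.* **Step 1: collisions of samples.** Let $T$ be a set of between $2$ and $r+1$ samples, and fix $p\in T$. In this step we normalize the observations to unit length. Write $g=\zeta y_p+g'$ with $g'\perp y_p$, and consider the event

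$$|\zeta|\le\frac\Delta{2r}<|\langle g',y_{p'}\rangle|\quad\text{for all }p'\in T\setminus\{p\}.$$

Each $\langle g',y_{p'}\rangle$ is Gaussian with standard deviation at least $\Delta$, and $g'$ is independent of $\zeta$. The event therefore has probability at least $0.7\frac{\Delta}{2r}(1-0.4)\ge\frac\Delta{5r}$. The reflection $\zeta\mapsto-\zeta$ preserves the event, and on it changes the sign for sample $p$ only. Thus

$$\Big|\mathbb E\prod_{p'\in T}\operatorname{sign}\langle g,y_{p'}\rangle\Big|\le1-\frac\Delta{5r}.$$

It follows that the product of one hash bit over $T$ has mean at most $e^{-3r}$ in absolute value.

We now use the standard passage from small bias to near independence [18]. The indicator that $j+1$ signs agree equals $2^{-j}$ times the sum of their products over the $2^j$ subsets of even size. For $1\le j\le r$, the map $\pi_b$ is therefore constant on $j+1$ given samples with probability at most

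$$2^{-jh}(1+2^re^{-3r})^h\le2\cdot2^{-jh}.$$

The maps $\pi_b$ are independent. So for any $p$ and any $r$ distinct pairs $(b,p')$ with $p'\ne p$,

$$\Pr\big[\pi_b(y_{p'})=\pi_b(y_p)\text{ for all these pairs}\big]\le(2\cdot2^{-h})^r. \tag{11}$$

**Step 2: collisions of coordinates.** The number $d\sum_{j\in S_p\setminus\{i\}}Q_{ij}$ counts pairs consisting of a partition and an index $j\in S_p\setminus\{i\}$ in the cell of $i$. There are at most $dk$ candidate pairs. Any $2\nu$ of them occur together with probability at most $(q/m)^{2\nu}$. The count thus reaches $2\nu$ with probability at most

$$\Big(\frac{e\,dkq}{2\nu m}\Big)^{2\nu}\le\Big(\frac{kr}m\Big)^{\nu}\le e^{-r}.$$

The first inequality holds because the base is $O(\kappa^2kr/m)$, which is at most $\sqrt{kr/m}$ for small $c$. By a union bound, with probability at least $1-\delta/4$,

$$\sum_{j\in S_p\setminus\{i\}}Q_{ij}\le\frac{2\nu}d=\frac\varepsilon4\quad\text{for all }(p,i). \tag{12}$$

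**Step 3: the row sums.** Fix partitions satisfying (12), and fix $(p,i)$. Let $\omega_{p'}=\sum_{j\in S_{p'}}(Q_{ij}+2q/m)$. For small $c$ we have $2(q+1)k/m\le\varepsilon/4$, and so $\omega_{p'}\le2$. Each index lies in at most $N$ supports, so $\sum_{p'}\omega_{p'}\le3qN$. By (8) and (12), the left side of (10) is at most

$$\frac{2k}m+\frac{2qk}m+\frac\varepsilon4+\sum_{p'\ne p}\omega_{p'}H_{pp'}\le\frac\varepsilon2+\frac2s\Gamma,$$

where

$$\Gamma=\sum_{b\in[s]}\sum_{p'\ne p}\frac{\omega_{p'}}2\,\mathbb 1[\pi_b(y_{p'})=\pi_b(y_p)].$$

We bound $\Gamma$ by the method of [19]. Let $\mathsf e_j$ be the $j$-th elementary symmetric polynomial of its summands. These lie in $[0,1]$, so $(j+1)\mathsf e_{j+1}\ge(\Gamma-j)\mathsf e_j$. In particular, $\Gamma\ge r$ implies $\mathsf e_r\ge1$. By (11),

$$\Pr[\Gamma\ge r]\le\mathbb E\,\mathsf e_r\le\frac{(3sqN2^{-h})^r}{r!}\le\big(192e\kappa qN2^{-h}\big)^r\le e^{-r}.$$

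The last step uses (5), (7) and small $c$. Since $2r/s=\varepsilon/2$, a union bound over $(p,i)$ completes the proof. ∎

### 4.2. The initialization

Put $\tau=\eta^{-1/12}$, $\rho=8\kappa mP$ and $K=Z^3$, and write

$$\mathbf w=\mathbf w_0+\tau^{-6}\theta.$$

Then (3) is gradient descent on $\theta$ with step size $1$, started at $0$. Let $V(\theta)\in\mathbb R^{mP}$ stack the last preactivations $x^L-u^{L-1}$ of all samples.

We write $O^*(f)$ for a quantity bounded by $Z^{C'}f$ with an absolute constant $C'$. By choosing $C$ large in (4), we can make $\tau$ exceed any fixed power of $Z$.

The construction uses at most $m$ Gaussian vectors, including $g_0$. Except with probability $mn/Z^2+mPY/Z\le\delta/4$, they all satisfy

$$\|g\|\le Z,\qquad|\langle g,y_p\rangle|\ge1/Z\quad\text{for all }p. \tag{13}$$

**Lemma 5:** One can build $\mathbf w_0$ from the Gaussian vectors and $B$, without using the data, so that under (13) the following holds. The entries of $\mathbf w_0$ are $O^*(\tau^8)$. On the ball $\|\theta\|\le2\rho$ the map $V$ is polynomial, and

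$$V(\theta)=2\cdot\mathbf 1+F(\mu,U)+E(\theta), \tag{14}$$

where $\mu$ and the entries of $U$ are distinct coordinates of $\theta$. For $\|\theta\|\le\rho$, each entry of $E$ and its gradient are $O^*(1/\tau)$.

*Proof.* **Step 1: saturated neurons.** Write $a^l=z^l+u^l$. Suppose that $|u_j^{l-1}|\le1$ and $|x_j^l|\ge3$, and let $\chi=\operatorname{sign}x_j^l$. Then $z_j^l=x_j^l-u_j^{l-1}-\chi$, and (2) gives

$$u_j^l=(1-\gamma)u_j^{l-1}-\gamma\chi,\qquad a_j^l=x_j^l-\gamma u_j^{l-1}-(1+\gamma)\chi. \tag{15}$$

In particular, $|u_j^l|\le1$ and $|a_j^l-x_j^l|\le3$. We will keep every neuron of layers $1,\dots,L-1$ in this regime.

**Step 2: instructions.** A *readout* of layer $l$ is a fixed linear function of $(y,a^l)$. We mark readouts with hats. The readout $\hat1$ will approximate the constant $1$, and $\hat u_j$ will approximate $u_j^l$.

To *assign* a readout of layer $l-1$ to neuron $j$ of layer $l$ means to use its coefficients as row $j$ of $[W_1^l\ W_2^l]$ in $\mathbf w_0$. At the weights $\mathbf w_0+\tau^{-6}\theta$, the value $x_j^l$ then equals this readout plus a perturbation $\xi_j^l$. For $\|\theta\|\le2\rho$,

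$$|\xi_j^l|\le2\rho\,\tau^{-6}\|(y,a^{l-1})\|. \tag{16}$$

Reserve index $1$ for a constant neuron and one more index for a bias neuron. Reserve six groups of $m_0$ indices for gates, argument registers, memory registers, address registers, feature neurons and accumulators. Each gate has its own argument register and memory register.

In layer 1, assign $K\langle g_0,y\rangle$ to every neuron. The readouts of this layer are $\hat1=(K\langle g_0,y\rangle-a_1^1)/(1+\gamma)$, $\hat u_j=-\gamma\hat1$ for each gate, and $0$ for each accumulator.

Layers $2\le l\le L-1$ use three instructions. Unprimed readouts belong to layer $l-1$, and primed ones to layer $l$.

- *Default.* A neuron with no other instruction is assigned $\tau^4\hat1$. The constant neuron is always on default, and $\hat1'=a_1^l/\tau^4$.
- *Store $\hat f$ at scale $S$.* Neuron $j$ is assigned $S(\hat f+K\hat1)$. The resulting copy is $\hat f'=a_j^l/S-K\hat1'$.
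- *Take the sign of $\hat f$.* Gate $j$ is assigned $K\hat f$, and its argument register stores $\hat f$ at scale $\tau^4$.

In each of these layers, every accumulator stores its own readout at scale $\tau^2$. Also, the memory register of gate $j$ stores $\hat u_j$ at scale $\tau^4$, and we call the copy $\tilde u_j$. Following (15), a gate that takes a sign has the readouts

$$\hat\chi_j'=\frac{K\hat f'-\gamma\tilde u_j-a_j^l}{1+\gamma},\qquad\hat u_j'=(1-\gamma)\tilde u_j-\gamma\hat\chi_j'. \tag{17}$$

For a gate on default, we set $\hat\chi_j'=\hat1'$ and use the same formula for $\hat u_j'$.

**Step 3: the schedule.** Below, each quantity is represented by its readout, and constants by multiples of $\hat1$.

- *Layer 2.* The gates take the $shR$ signs of $\langle g,y\rangle$.
- *Layer 3.* For each hash bit, let $\Sigma$ be the sum of its $R$ signs. Gates take the signs of $\Sigma-i$ for $i=-R+1,-R+3,\dots,R-1$. The bit is a function of $\Sigma$ that changes by $\pm2$ at each such $i$. It is therefore a linear combination of these $R$ new signs and $1$, with coefficients in $[-1,1]$.
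- *Layer 4.* The address registers store the $sh$ bits at scale $\tau^4$. They continue to store them through layer $L-1$.
- *Layers $3i+2,\,3i+3,\,3i+4$, for $i\in[M]$.* By (7), the pairs $(b,\beta)$ can be split into $M$ batches of size at most $m_0$. For each pair in batch $i$, a gate in layer $3i+2$ takes the sign $\chi$ of $\langle\beta,\pi_b(y)\rangle-h+1$. Then $\phi_{b,\beta}=(1+\chi)/(2\sqrt s)$. In layer $3i+3$, a feature neuron is assigned $\tau^8\hat\phi_{b,\beta}+\tau^7\hat1$. Column $(b,\beta)$ of $U$ consists of the coordinates of $\theta$ that connect this neuron to the accumulators of layer $3i+4$.
- *Layer $L-2$.* One feature neuron is assigned $\tau^7\sqrt{2/(mP)}\,\hat1$.
- *Layer $L-1$.* The bias neuron stores $2\cdot\hat1$ at scale $\tau$. Let $\mu$ be the coordinate of $\theta$ connecting the preceding feature neuron to it.
- *Layer $L$.* Neuron $j$ is assigned the sum of three terms: the bias readout, the $j$-th entry of $B$ times the vector of accumulator readouts, and $\hat u_j$. For a neuron that is not a gate, $\hat u_j$ means $-(1-(1-\gamma)^{L-1})\hat1$.

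The schedule fits because $3M+4\le L-3$. All the named readouts have coefficients $O^*(1)$, so the weights are $O^*(\tau^8)$.

**Step 4: the errors.** Fix a sample and $\|\theta\|\le2\rho$. The error of a readout is its distance from its intended value. The accumulators are intended to hold the part of $U\phi(y)$ from the completed batches. The bias is intended to equal $2+\sqrt{2/(mP)}\,\mu$. All intended values have magnitude at most $Z^2$, and all intended gate arguments have magnitude at least $1/Z$.

We use induction on $l$, with the following hypothesis on the earlier layers. Every neuron satisfies $|x_j|\ge3$. Its sign is the intended one if it is a gate taking a sign, and is positive otherwise. The accumulator and bias errors are at most $1$. The errors of $\hat1$, $\hat u_j$, $\hat\chi_j$ and the stored bits are at most $1/\tau$. The one-layer estimates below use only this hypothesis, so their constants do not depend on $l$.

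The hypothesis gives $\|a^{l-1}\|=O^*(\tau^4)$, with two exceptions. The bound is $O^*(\tau^8)$ if $l=3i+4$ for some $i\in[M]$, and $O^*(\tau^7)$ if $l=L-1$. By (16), $\xi_j^l$ is $O^*(\tau^2)$ and $O^*(\tau)$ in these two cases, and $O^*(\tau^{-2})$ otherwise. No gate takes a sign in an exceptional layer.

We first check the signs in layer $l$.

- A default neuron has value at least $\tau^4/2$.
- A gate taking a sign is within $1$ of $K$ times its intended argument, and that product has magnitude at least $Z^2$.
- A feature neuron of a batch has value $\tau^8\phi_{b,\beta}+O(\tau^7)$. This is at least $\tau^7/2$, because $\hat\phi_{b,\beta}$ has error at most $1/(\tau\sqrt s)$.
- The feature neuron used in layer $L-2$ has value $\tau^7\sqrt{2/(mP)}\,(1+O^*(1/\tau))$.
- A storing neuron has value $S(\hat f+\xi_j^l/S+K\hat1)$. By the bounds on $\xi_j^l$ above and in (19) below, $\hat f+\xi_j^l/S$ is within $2$ of its intended value. Since $K=Z^3$, the neuron has value at least $3$.

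So (15) applies in layer $l$. It gives $\hat1'=\hat1+O^*(\tau^{-2})$, and for every storing neuron,

$$\hat f'=\hat f+\frac{\xi_j^l+O(1)}S+O^*(\tau^{-2}). \tag{18}$$

In particular, storing at scale $\tau^4$ changes a readout by $O^*(\tau^{-2})$.

For a gate taking a sign, substitute (15) into (17). The terms $K\hat f$ cancel, and we obtain

$$\hat\chi_j'-\chi=-\frac{\gamma(\hat u_j-u_j^{l-1})}{1+\gamma}+O^*(\tau^{-2}),\qquad\hat u_j'-u_j^l=\frac{\hat u_j-u_j^{l-1}}{1+\gamma}+O^*(\tau^{-2}).$$

For a gate on default, the error of $\hat u_j'$ is at most a convex combination of the errors of $\hat u_j$ and $\hat1$, plus $O^*(\tau^{-2})$.

Hence the largest error among $\hat1$, the $\hat u_j$ and the stored bits grows by at most $O^*(\tau^{-2})$ per layer. The only exception is layer 4, where forming the bits also multiplies it by at most $R+1$. Since $L\le Z$, these errors and those of the $\hat\chi_j$ remain $O^*(\tau^{-2})\le1/\tau$.

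For accumulator $j$ in layer $3i+4$, and for the bias neuron in layer $L-1$, the feature values found above give respectively

$$\frac{\xi_j^l}{\tau^2}=\sum_{(b,\beta)\text{ in batch }i}U_{j,(b,\beta)}\phi_{b,\beta}(y)+O^*(1/\tau),\qquad\frac{\xi_j^{L-1}}\tau=\sqrt{\frac2{mP}}\,\mu+O^*(1/\tau). \tag{19}$$

In all other layers, an accumulator has $\xi_j^l/\tau^2=O^*(1/\tau)$. Summing (18) over the layers shows that the accumulator and bias errors are $O^*(1/\tau)\le1$. This closes the induction, which starts in layer 1 by (13), (15) and (16).

In layer $L$, the term $\hat u_j$ cancels $u_j^{L-1}$ up to $O^*(\tau^{-2})$, and $\xi_j^L=O^*(\tau^{-2})$. This proves (14), with $\|E(\theta)\|_\infty=O^*(1/\tau)$ for $\|\theta\|\le2\rho$.

**Step 5: the derivatives.** On this ball the hidden signs do not depend on $\theta$. By (15), neither do $u^l$ and $a^l-x^l$ for $l<L$. Thus $V$ and $E$ are polynomials of degree at most $L$ there.

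Markov's polynomial inequality states that a polynomial of degree at most $L$, bounded by $1$ on $[-\rho,\rho]$, has derivative bounded by $L^2/\rho$ on that interval. Applying it along each line through a point with $\|\theta\|\le\rho$ gives the gradient bound. ∎

### 4.3. Proof of Theorem 1

Assume (10) and (13), which hold together with probability at least $1-\delta$. Let $X\in\mathbb R^{mP}$ stack the targets, let $\psi_t=\sigma(V(\theta_t))-X$ be the residual, and let $J$ be the Jacobian of $V$. By (9) and Lemma 5, $\|J(\theta)\|\le2\sqrt{mP}$ for $\|\theta\|\le\rho$.

Suppose that $\theta_t$ and $\theta_{t+1}=\theta_t-J(\theta_t)^\top\psi_t$ both lie in this ball. Integrating $J$ along the segment between them gives

$$V(\theta_{t+1})-V(\theta_t)=-(G+D_t)\psi_t, \tag{20}$$

where the entries of $D_t$ are $O^*(1/\tau)$, uniformly in $t$. We take $\tau$ large enough that they are at most $\varepsilon/(mP)$ in magnitude.

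*The first epoch.* All entries of $V(0)$ exceed $3/2$. The loss is therefore differentiable at $0$, with gradient $J(0)^\top\psi_0$, where $\psi_0=\mathbf 1+E(0)-X$. We have

$$(m-k)P/2\le\|\psi_0\|^2\le4\kappa^2mP,$$

so $\|\theta_1\|\le\rho$. By (20) and $G\mathbf 1=2\cdot\mathbf 1$, the initial bias cancels, and $V(\theta_1)=GX+O^*(1/\tau)$ entrywise. The vector $X$ is supported on $\Omega$, so (10) gives

$$\|V(\theta_1)-X\|_\infty\le\varepsilon\kappa+O^*(1/\tau)\le1/8. \tag{21}$$

Call $\theta$ *aligned* if $\|\theta\|\le\rho$, $|V(\theta)|<1/2$ off $\Omega$, and $\operatorname{sign}(X)V(\theta)>3/2$ on $\Omega$, entrywise. At an aligned point the residual $\psi$ vanishes off $\Omega$ and equals $V-\operatorname{sign}(X)-X$ on $\Omega$. The loss is differentiable there, with gradient $J^\top\psi$.

By (21) and (A1), $\theta_1$ is aligned and $\|\psi_1\|_\infty\le9/8$. Since $k\le m/12$ for small $c$, we also have $\|\psi_1\|^2\le(9/8)^2kP\le\|\psi_0\|^2/4$.

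*Later epochs.* We show by induction that every $\theta_t$ with $t\ge1$ is aligned, and that

$$\|\psi_t\|_\infty\le\tfrac98\,16^{1-t},\qquad\|\psi_t\|\le2^{-t}\|\psi_0\|. \tag{22}$$

Assume this up to epoch $t$. Then

$$\|\theta_{t+1}\|\le2\sqrt{mP}\sum_{j\le t}\|\psi_j\|\le8\kappa mP=\rho, \tag{23}$$

so (20) applies. Let $T_t$ consist of the columns of $G+D_t-I$ indexed by $\Omega$, and identify $\psi_t$ with its restriction to $\Omega$. By (10), all absolute row sums of $T_t$ are at most $2\varepsilon\le1/16$. Since $G$ is symmetric, the same holds for the column sums of its $\Omega\times\Omega$ block. That block therefore has spectral norm at most $1/16$.

On $\Omega$, (20) reads

$$V(\theta_{t+1})-\operatorname{sign}(X)-X=-T_t\psi_t.$$

The right side is at most $1/16$ times $\psi_t$ in both the maximum norm and the Euclidean norm. In particular, $\operatorname{sign}(X)V(\theta_{t+1})\ge3-9/128$ on $\Omega$.

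Off $\Omega$, the update from $\theta_j$ changes each entry of $V$ by at most $\|\psi_j\|_\infty/16$, for $1\le j\le t$. By (21), these entries of $V(\theta_{t+1})$ have magnitude at most

$$\frac18+\frac1{16}\cdot\frac98\cdot\frac{16}{15}=\frac15.$$

Thus $\theta_{t+1}$ is aligned and (22) holds at epoch $t+1$.

Inequality (22) gives (6). The step lengths are summable as in (23), so $\theta_t$ converges to a point of norm at most $\rho$, at which the residual is zero. Finally, $\|\mathbf w^*-\mathbf w_0\|\le\rho\tau^{-6}=\rho\sqrt\eta$ and $\|\mathbf w_0\|_\infty=O^*(\tau^8)\le1/\eta$. Undoing the normalization $\lambda=1$ completes the proof. ∎

### 4.4. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Fix the observations. The map from $\mathbf w$ to the outputs indexed by $\Omega$ is semialgebraic. Neither a semialgebraic map nor taking the closure increases the dimension of a semialgebraic set [20, Section 2.8]. The closure of the image therefore has dimension at most $Lm(m+n)<|\Omega|$, and so has Lebesgue measure zero. If $\inf\mathcal L=0$, the vector of nonzero target entries lies in this closure. The infimum is upper semicontinuous in the data, hence measurable, and Fubini's theorem finishes the proof. ∎

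*Proof of Corollary 3.* If $P>2Lm^2/k$, then $|\Omega|=kP>Lm(m+n)$. Theorem 2 applies conditionally on the supports.

For the first claim, take $\delta=1/(2m)$. Then $r=O(\log m)$ and $\nu=O(1)$. Bernstein's inequality and a union bound give $N\le2kP/m+O(\log m)$ with probability at least $1-1/(4m)$. This implies (5) for small $c'$ and large $m$.

Condition on everything except $e_p$. The projection of $y_p$ onto a given $(n-1)$-dimensional subspace is Gaussian with covariance $\sigma_e^2I$. Its probability of lying in a centered ball is largest when its mean is zero. We apply this to the orthogonal complements of the other observations, or to any fixed hyperplane if $P=1$.

Since $n\ge\log^2m$ and $P$ is polynomial in $m$, chi-square tail bounds and a union bound give the following with probability at least $1-1/(4m)$. Every such projection has norm at least $\sigma_e\sqrt n/2$, and every $\|e_p\|$ is at most $2\sigma_e\sqrt n$. Hence

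$$\sigma_e\sqrt n/2\le\|y_p\|\le3\sigma_e\sqrt{mn},$$

and (A2) holds with $\Delta=1/(6\sqrt m)$ and a deterministic $Y$. The size conditions in (4) hold for large $m$, so Theorem 1 applies. ∎

## 5. CONCLUSION

We proved that gradient descent, from a designed data-independent initialization, trains soft-thresholding ISTA and ADMM networks to zero loss on sparse targets. For the noisy model of Corollary 3, it does so with up to order $Lm^2/(k\log m)$ samples. This is beyond the reach of any argument requiring a nonsingular tangent kernel, and within a logarithmic factor of the limit for all training methods.

It remains open whether the logarithm can be removed, whether arbitrarily small nonzero target entries can be allowed, and whether a Gaussian or model-based initialization attains a similar threshold. Our results concern the training loss only and give no bound on the test error.

## 6. REFERENCES

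[1] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *Proc. ICML*, 2010.

[2] Y. Yang, J. Sun, H. Li, and Z. Xu, "ADMM-CSNet: A deep learning approach for image compressive sensing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

[3] V. Monga, Y. Li, and Y. C. Eldar, "Algorithm unrolling: Interpretable, efficient deep learning for signal and image processing," *IEEE Signal Process. Mag.*, vol. 38, 2021.

[4] W. Pu, Y. C. Eldar, and M. R. D. Rodrigues, "Optimization guarantees for ISTA and ADMM based unfolded networks," in *Proc. ICASSP*, 2022.

[5] C. Liu, L. Zhu, and M. Belkin, "Loss landscapes and optimization in over-parameterized non-linear systems and neural networks," arXiv:2003.00307.

[6] S. B. Shah, P. Pradhan, W. Pu, R. Randhi, M. R. D. Rodrigues, and Y. C. Eldar, "Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding," arXiv:2309.06195.

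[7] K. Kawaguchi and J. Huang, "Gradient descent finds global minima for generalizable deep neural networks of practical sizes," arXiv:1908.02419.

[8] S. Bombari, M. H. Amani, and M. Mondelli, "Memorization and optimization in deep neural networks with minimum over-parameterization," arXiv:2205.10217.

[9] D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins, "Non-holographic associative memory," *Nature*, vol. 222, 1969.

[10] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, 1988.

[11] P. Baldi and R. Vershynin, "A theory of capacity and sparse neural encoding," arXiv:2102.10148.

[12] R. Vershynin, "Memory capacity of neural networks with threshold and ReLU activations," arXiv:2001.06938.

[13] S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi, "An exponential improvement on the memorization capacity of deep threshold networks," arXiv:2106.07724.

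[14] A. Daniely, "Memorizing Gaussians with no over-parameterizaion via gradient decent on neural networks," arXiv:2003.12895.

[15] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *Proc. NeurIPS*, 2019.

[16] E. Abbe and C. Sandon, "On the universality of deep learning," in *Proc. NeurIPS*, 2020.

[17] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, 2005.

[18] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.*, vol. 22, 1993.

[19] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, 1995.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
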